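\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\He}{{\mathsf{H}}}
\newcommand{\Peq}{\stackrel{\mathrm{P}}{\simeq}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Short Proof of State Evolution for Complex\\ Approximate Message Passing with Non-separable Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate Message Passing (AMP) is a family of iterative algorithms whose high-dimensional behavior is described by a Gaussian recursion called state evolution.
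For complex signals and non-separable denoisers, the existing derivation passes to a real matrix-valued system and invokes a general theorem for that system.
This article gives a direct proof consisting of two lemmas and a short induction.
The iterates are written as combinations of independent Gaussian vectors, and a polar decomposition confines the randomness of the weights to a compact unitary group.
No matrix is inverted, so singular covariances need no separate treatment.
The argument shows that state evolution holds if and only if the Onsager coefficients are consistent.
The empirical Wirtinger coefficients are proved consistent unless some denoiser is asymptotically constant.
A counterexample shows that the theorem is false for these coefficients if no such proviso is made.
\end{abstract}

\begin{IEEEkeywords}
Complex AMP, State Evolution, Non-Separable Denoisers, Onsager Correction, Polar Decomposition.
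\end{IEEEkeywords}

\section{Introduction}

Approximate Message Passing (AMP) is a standard tool for inference from random linear measurements~\cite{DMM}.
Its distinctive feature is \emph{state evolution} (SE): in the large-system limit, the iterates behave like Gaussian vectors whose covariances obey a deterministic recursion~\cite{Bolthausen,BM}.
First proved for denoisers that act entry by entry, SE was later established for non-separable denoisers~\cite{BMN} and their matrix-valued counterparts~\cite{GB}.

Signals in communications and radar are complex, and they call for a complex theory.
Maleki et al.~\cite{Maleki} treated separable complex denoisers, and \c{C}akmak, Gkiouzepi, Opper, and Caire~\cite{CGOC} treated row-wise separable ones.
The non-separable case is the main theorem of Kunde, Mirri, Chamberland, and Paolini~\cite[Theorem~11]{KMCP}.
They embed the complex iteration in a real matrix-valued one and apply a theorem of Gerbelot and Berthier~\cite{GB}.
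That theorem extends the work of Berthier, Montanari, and Nguyen~\cite{BMN}.
The latter reduce to a symmetric matrix, analyze an auxiliary ``Long AMP'' algorithm, compare it with AMP, and handle singular covariances by adding and then removing a random perturbation.

This article replaces that entire chain with the argument of Section~\ref{sec:SE}.
The argument works on the given complex rectangular iteration.
Beyond linear algebra, it imports only the Gaussian Poincar\'e inequality and Stein's lemma.

One amendment to the statement in~\cite{KMCP} is unavoidable.
There, the Onsager coefficients are derivatives evaluated at the iterates, and with this choice the statement is false for certain degenerate denoisers (Proposition~\ref{prop:counter}).
Theorem~\ref{thm:main} proves SE in exactly the cases where it is true, namely when the coefficients are consistent.
In particular, SE holds for the deterministic coefficients used in~\cite{BMN}, with no condition on the covariances.
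Theorem~\ref{thm:emp} shows that the statement in~\cite{KMCP} holds as written whenever no denoiser is asymptotically constant.

The proof draws on several earlier ideas.
Revealing a Gaussian matrix along the directions queried by the algorithm is due to Bolthausen~\cite{Bolthausen} and Bayati and Montanari~\cite{BM}.
Lemma~\ref{lem:coord} is the orthonormal form of this technique.
Versions of it appear in Lu's \emph{Householder Dice}~\cite{Lu}, in~\cite{CGOC}, and in the work of Li and Wei~\cite{LW} and Reeves~\cite{Reeves}.
Li and Wei, who study separable denoisers, also expand the iterates in independent Gaussian vectors and use bounds that are uniform in the weights.
The simplest previous non-separable proof known to us is that of Reeves, which gives quantitative bounds that we do not pursue.
It couples a real symmetric iteration to a comparison process, and it relies on a stability estimate and on the inverse Cholesky factor of a positive definite covariance.
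Our simplification is Lemma~\ref{lem:weights}, which makes the comparison process, the stability estimate, and positive definiteness unnecessary.

\noindent\textbf{Notations:}
We write $(\cdot)^\He$ for the conjugate transpose and $\|\cdot\|$ for the Euclidean or Frobenius norm.
A random vector or matrix is \emph{standard} if its entries are i.i.d.\ $\CN(0,1)$.
With $o_{\rm P}$ and $O_{\rm P}$ denoting orders in probability as $n\to\infty$,
\[
a\Peq b \ \text{ means }\ \|a-b\|=o_{\rm P}(1),
\qquad
a\approx b \ \text{ means }\ \|a-b\|=o_{\rm P}(\sqrt n).
\]
The Wirtinger divergence of a Lipschitz map $h:\Cb^m\to\Cb^m$ is
\[
\dv h=\sum_{\iota=1}^m\frac{\partial h_\iota}{\partial z_\iota},
\qquad
\frac{\partial}{\partial z_\iota}=\frac12\Big(\frac{\partial}{\partial\Re z_\iota}-\mathrm{i}\frac{\partial}{\partial\Im z_\iota}\Big).
\]
Where a real partial derivative fails to exist, we use the upper limit of its difference quotients.
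As in~\cite{BMN,GB}, a sequence of deterministic scalar functions $\Phi_n$ is (uniformly) \emph{pseudo-Lipschitz} if, for constants $L$ and $\ell$ independent of $n$,
\begin{equation}\label{eq:PL}
|\Phi_n(a)-\Phi_n(b)|\le L\Big(1+\frac{\|a\|+\|b\|}{\sqrt n}\Big)^{\ell}\,\frac{\|a-b\|}{\sqrt n}.
\end{equation}
Thus $a\approx b$ and $\|b\|=O_{\rm P}(\sqrt n)$ imply $\Phi_n(a)\Peq\Phi_n(b)$.
A sequence of deterministic maps $h$ is \emph{regular} if it is Lipschitz uniformly in $n$ and $\|h(0)\|=O(\sqrt n)$.
If $h$ and $\tilde h$ are regular, then $h^\He\tilde h/n$ is pseudo-Lipschitz by the Cauchy--Schwarz inequality.

\section{Motivation and Formulation}

Let $A\in\Cb^{n\times N}$ have i.i.d.\ $\CN(0,1/n)$ entries, where $n/N\to\delta\in(0,\infty)$.
After a change of variables, AMP algorithms for recovering a signal from noisy measurements through $A$ take the following form~\cite{BMN,KMCP}.

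\vspace{0.5em}\noindent\textbf{Iteration over $\Cb$:}
Given denoisers $f^k:\Cb^N\to\Cb^N$ and $g^k:\Cb^n\to\Cb^n$ and a vector $u^0\in\Cb^N$, all deterministic, set $\mathbf g^{-1}=0$ and, for $k\ge0$,
\begin{align}
v^k&=A\,\mathbf f^k-b^k\,\mathbf g^{k-1}, & \mathbf f^k&=f^k(u^k),\label{eq:v}\\
u^{k+1}&=A^\He\mathbf g^k-c^k\,\mathbf f^k, & \mathbf g^k&=g^k(v^k).\label{eq:u}
\end{align}
The number $t$ of iterations is fixed, and $n,N>t$.

\vspace{0.5em}\noindent\textbf{Onsager Coefficients:}
The scalars $b^k$ and $c^k$ may be any measurable functions of the iterates already computed, provided that they are $O_{\rm P}(1)$.
The choice in~\cite{KMCP} is the \emph{empirical} one,
\begin{equation}\label{eq:emp}
b^k=\tfrac1n\dv f^k(u^k),\qquad c^k=\tfrac1n\dv g^k(v^k).
\end{equation}

\vspace{0.5em}\noindent\textbf{Stages:}
The iteration is at \emph{stage} $(p,q)$ after $p$ products with $A$ and $q$ products with $A^\He$.
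The successive stages are $(0,0),(1,0),(1,1),(2,1),\dots,(t,t)$.
At stage $(p,q)$ we write
\[
F=[\mathbf f^0,\dots,\mathbf f^{p-1}],\quad V=[v^0,\dots,v^{p-1}],\quad
G=[\mathbf g^0,\dots,\mathbf g^{q-1}],\quad U=[u^1,\dots,u^q],
\]
leaving the stage implicit.
Products over an empty set of columns are zero.

\begin{remark}
The usual formula for the conditional law of $A$ contains the inverses of $F^\He F/n$ and $G^\He G/n$, whose limits may be singular.
This is the reason for the perturbation in~\cite{BMN}.
We use only the square roots of these matrices, and the square root is continuous on the whole positive semidefinite cone.
\end{remark}

\section{State Evolution for Complex AMP}\label{sec:SE}

We rely on two classical facts about a standard matrix $\Gamma$ and a standard scalar $\xi$.
The Poincar\'e inequality~\cite{BGL} gives $\Var\Psi(\Gamma)\le\Eb\|\nabla\Psi(\Gamma)\|^2$ for real pseudo-Lipschitz $\Psi$.
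Stein's lemma~\cite{Stein}, applied to real and imaginary parts, gives $\Eb[\bar\xi\phi(\xi)]=\Eb[\partial\phi/\partial\xi]$ for Lipschitz $\phi:\Cb\to\Cb$.

\subsection{Gaussian Coordinates}

\begin{definition}[Gaussian Coordinates]
Apply the Gram--Schmidt procedure to $\mathbf f^0,\mathbf f^1,\dots$ to obtain orthonormal vectors $e_0,e_1,\dots$.
If $\mathbf f^k$ already lies in the span of $e_0,\dots,e_{k-1}$, use in its place the first coordinate vector outside that span.
Obtain $d_0,d_1,\dots$ from $\mathbf g^0,\mathbf g^1,\dots$ in the same way.
At stage $(p,q)$, let
\[
E=[e_0,\dots,e_{p-1}],\qquad D=[d_0,\dots,d_{q-1}],\qquad B=(I-DD^\He)A(I-EE^\He).
\]
Let $\omega_k\in\Cb^n$ and $\omega'_k\in\Cb^N$ have i.i.d.\ $\CN(0,1/n)$ entries, independent of one another and of $A$.
Define
\begin{equation}\label{eq:xy}
x_k=Be_k+DD^\He\omega_k\ \text{ at stage }(k,k),\qquad
y_k=B^\He d_k+EE^\He\omega'_k\ \text{ at stage }(k+1,k).
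\end{equation}
At stage $(p,q)$, let $X=[x_0,\dots,x_{p-1}]$ and $Y=[y_0,\dots,y_{q-1}]$.
\end{definition}

The matrix $B$ is the part of $A$ that the algorithm has not yet explored.
By construction, $EE^\He F=F$ and $DD^\He G=G$.

\begin{lemma}[Properties of Gaussian Coordinates]\label{lem:coord}
At every stage, $X$ and $Y$ are independent matrices with i.i.d.\ $\CN(0,1/n)$ entries, and
\begin{equation}\label{eq:action}
AE\Peq X+DY^\He E,\qquad A^\He D\Peq Y+EX^\He D.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\hat x_k=Be_k$ and $\hat y_k=B^\He d_k$ be the first terms in~\eqref{eq:xy}, and collect them in $\hat X$ and $\hat Y$.
Appending $e_k$ to $E$ subtracts $\hat x_ke_k^\He$ from $B$, and appending $d_k$ to $D$ subtracts $d_k\hat y_k^\He$.
Hence, at every stage,
\begin{equation}\label{eq:exact}
A=\hat XE^\He+D\hat Y^\He+B,\qquad BE=0,\qquad B^\He D=0.
\end{equation}
Since $\Eb\|x_k-\hat x_k\|^2=k/n$ and $\Eb\|y_k-\hat y_k\|^2=(k+1)/n$, this gives~\eqref{eq:action}.

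Let $\cF$ be the $\sigma$-field generated by the current $X$ and $Y$.
We show two claims by induction on the stage.
First, $\cF$ determines $E,D,\hat X,\hat Y,U,V$.
Second, given $\cF$, the matrix $B$ has the law of $(I-DD^\He)\tilde A(I-EE^\He)$, where $\tilde A$ is an independent copy of $A$.
Both are trivial at stage $(0,0)$.

Suppose they hold at stage $(k,k)$.
Then $e_k$ is $\cF$-measurable.
Given $\cF$, the vector $\hat x_k$ and the next value of $B$ have the joint law of
\[
(I-DD^\He)\tilde Ae_k\qquad\text{and}\qquad(I-DD^\He)\tilde A(I-EE^\He-e_ke_k^\He).
\]
These are independent, because they involve $\tilde A$ on orthogonal subspaces.
Therefore, given $\cF$, the vector $x_k$ has law $\CN(0,I_n/n)$ and is independent of the next $B$.
Moreover, $\cF$ and $x_k$ determine $\hat x_k=(I-DD^\He)x_k$, and hence $A\mathbf f^k$ and $v^k$ by~\eqref{eq:exact}.
This proves both claims at stage $(k+1,k)$.
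The step to $(k+1,k+1)$ is the same with $A^\He$ in place of $A$.
In each step the new Gaussian vector is independent of all earlier ones, which proves the lemma.
\end{IEEEproof}

The iterates will turn out to be combinations of the columns of $X$ and $Y$, with weights that depend on $X$ and $Y$.
The next lemma shows that this dependence is harmless.

\begin{lemma}[Data-Dependent Weights]\label{lem:weights}
Fix $p$ and $q$, and let $X\in\Cb^{n\times p}$ and $Y\in\Cb^{N\times q}$ be independent with i.i.d.\ $\CN(0,1/n)$ entries.
Let $R\in\Cb^{p\times p}$ and $S\in\Cb^{q\times q}$ be random matrices, with arbitrary dependence on $X$ and $Y$.
Suppose that
\[
V\approx XR,\qquad U\approx YS,\qquad R^\He R/n\Peq\Sigma,\qquad S^\He S/n\Peq T
\]
for fixed positive semidefinite matrices $\Sigma$ and $T$.
\begin{enumerate}
\item[(i)] For pseudo-Lipschitz $\Phi_n$, we have $\Phi_n(V,U)\Peq\Eb\,\Phi_n(\Gamma\Sigma^{1/2},\Gamma'T^{1/2})$, where $\Gamma$ and $\Gamma'$ are independent standard matrices.
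\item[(ii)] Let $v$ and $r$ be the last columns of $V$ and $R$, and let $\sigma$ be the last diagonal entry of $\Sigma$.
For regular $h$,
\[
X^\He h(v)\approx\gamma\,r,\qquad\text{where }\gamma=\tfrac1n\Eb\dv h(Z)\text{ and }Z\sim\CN(0,\sigma I).
\]
The same holds with $(Y,U,S,T)$ in place of $(X,V,R,\Sigma)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Take measurable polar decompositions $R=Q(R^\He R)^{1/2}$ and $S=Q'(S^\He S)^{1/2}$, with $Q$ and $Q'$ unitary.
By continuity of the square root, $R\approx\sqrt n\,Q\Sigma^{1/2}$ and $S\approx\sqrt n\,Q'T^{1/2}$.
Since $\kappa=\|X\|+\|Y\|$ is $O_{\rm P}(1)$,
\begin{equation}\label{eq:polar}
V\approx W\Sigma^{1/2},\quad U\approx W'T^{1/2},\qquad\text{where } W=\sqrt n\,XQ,\quad W'=\sqrt n\,YQ'.
\end{equation}
We claim that, for every pseudo-Lipschitz $\Psi_n$,
\begin{equation}\label{eq:typical}
\Psi_n(W,W')\Peq\Eb\,\Psi_n(\Gamma,\Gamma').
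\end{equation}
Regard the difference of the two sides as a random function $\Delta(Q,Q')$ of an arbitrary pair of unitary matrices.
For a fixed pair, $(W,W')$ has the law of $(\Gamma,\Gamma')$, so~\eqref{eq:PL} and the Poincar\'e inequality give $\Eb|\Delta|^2=O(1/n)$.
By~\eqref{eq:PL} again, $\Delta$ is Lipschitz in $(Q,Q')$ with constant $\Lambda=L(1+2\kappa)^\ell\kappa=O_{\rm P}(1)$.
The unitary pairs form a compact set that does not depend on $n$.
A finite $\epsilon$-net therefore gives $\sup|\Delta|\le o_{\rm P}(1)+\Lambda\epsilon$ for each $\epsilon>0$, and~\eqref{eq:typical} follows.

Part (i) is immediate from~\eqref{eq:polar} and~\eqref{eq:typical}.
For (ii), let $a$ be the last column of $\Sigma^{1/2}$, so that $v\approx Wa$, $r\approx\sqrt n\,Qa$, and $\|a\|^2=\sigma$.
Stein's lemma gives
\[
\Eb\big[\,\overline{\Gamma_{\iota,j}}\,h_\iota(\Gamma a)\big]=a_j\,\Eb\Big[\frac{\partial h_\iota}{\partial z_\iota}(\Gamma a)\Big],
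\]
where both sides vanish if $a=0$.
Summing over $\iota$, we get $\Eb[\Gamma^\He h(\Gamma a)]/n=\gamma a$.
The entries of $W^\He h(Wa)/n$ are pseudo-Lipschitz in $W$, so~\eqref{eq:typical} yields $W^\He h(Wa)/n\Peq\gamma a$.
Multiplying by $\sqrt n\,Q$ gives $X^\He h(v)\approx X^\He h(Wa)\approx\gamma r$.
The argument for $Y$ is identical.
\end{IEEEproof}

\subsection{Regularity Assumptions and State Evolution}

\begin{assumption}[Regularity Conditions]\label{ass:reg}
As $n\to\infty$ with $n/N\to\delta\in(0,\infty)$, the following hold.
\begin{enumerate}
\item[(A1)] The entries of $A$ are i.i.d.\ $\CN(0,1/n)$.
\item[(A2)] Each $f^k$ and $g^k$ is Lipschitz, uniformly in $n$.
\item[(A3)] $\|u^0\|=O(\sqrt n)$.
\item[(A4)] The limits in~\eqref{eq:SE} below exist and are finite.
\end{enumerate}
\end{assumption}

Condition (A4) says only that the SE recursion is defined.
This is the role of the moment conditions in~\cite[Assumption~8]{KMCP}, and we need nothing else from them.

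\begin{definition}[Complex State Evolution]\label{def:SE}
Set $Z_\tau^0=u^0$.
Let $(Z_\sigma^k)_{k\ge0}$ and $(Z_\tau^k)_{k\ge1}$ be two independent, centered, circularly symmetric Gaussian families with $\Eb[Z_\sigma^s(Z_\sigma^r)^\He]=\sigma^{s,r}I_n$ and $\Eb[Z_\tau^s(Z_\tau^r)^\He]=\tau^{s,r}I_N$.
The covariances are defined recursively, for $s,r\ge0$, by
\begin{equation}\label{eq:SE}
\sigma^{s,r}=\lim_{n\to\infty}\tfrac1n\Eb\big[f^r(Z_\tau^r)^\He f^s(Z_\tau^s)\big],\qquad
\tau^{s+1,r+1}=\lim_{n\to\infty}\tfrac1n\Eb\big[g^r(Z_\sigma^r)^\He g^s(Z_\sigma^s)\big].
\end{equation}
The \emph{nominal coefficients} are $b_*^k=\frac1n\Eb\dv f^k(Z_\tau^k)$ and $c_*^k=\frac1n\Eb\dv g^k(Z_\sigma^k)$.
We call $b^k$ \emph{consistent} if $\tau^{k,k}(b^k-b^k_*)\Peq0$, and $c^k$ \emph{consistent} if $\sigma^{k,k}(c^k-c^k_*)\Peq0$.
\end{definition}

Let $\Sigma_p$ have the entry $\sigma^{s,r}$ in row $r$ and column $s$, for $0\le r,s<p$.
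Define $T_q$ likewise from $\tau^{s,r}$, for $1\le r,s\le q$.
Then $[Z_\sigma^0,\dots,Z_\sigma^{p-1}]$ and $[Z_\tau^1,\dots,Z_\tau^q]$ have the joint law of $\Gamma\Sigma_p^{1/2}$ and $\Gamma'T_q^{1/2}$.
All denoisers are regular, by (A2), (A3), and the finiteness of the diagonal limits in~\eqref{eq:SE}.

\begin{theorem}[State Evolution for Complex AMP]\label{thm:main}
Let Assumption~\ref{ass:reg} hold, and suppose that $c^0,b^1,c^1,\dots,b^{t-1},c^{t-1}$ are consistent.
Then, for every pseudo-Lipschitz sequence $\Phi_n:(\Cb^N\times\Cb^n)^t\times\Cb^N\to\Cb$,
\begin{equation}\label{eq:main}
\Phi_n(u^0,v^0,\dots,u^{t-1},v^{t-1},u^t)\Peq
\Eb\,\Phi_n(u^0,Z_\sigma^0,\dots,Z_\tau^{t-1},Z_\sigma^{t-1},Z_\tau^t).
\end{equation}
Conversely, under Assumption~\ref{ass:reg}, if~\eqref{eq:main} holds for every such sequence, then these coefficients are consistent.
\end{theorem}

\begin{IEEEproof}
We show by induction that, at every stage $(p,q)$,
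\begin{equation}\label{eq:IH}
V\approx XE^\He F,\qquad U\approx YD^\He G,\qquad F^\He F/n\Peq\Sigma_p,\qquad G^\He G/n\Peq T_q.
\end{equation}
Whenever~\eqref{eq:IH} holds, Lemma~\ref{lem:weights} applies with $R=E^\He F$ and $S=D^\He G$, because $R^\He R=F^\He F$ and $S^\He S=G^\He G$.
At stage $(t,t)$, its part (i) is~\eqref{eq:main}.
At stage $(0,0)$ there is nothing to prove.

\emph{From $(k,k)$ to $(k+1,k)$.}
Apply Lemma~\ref{lem:weights}(i) to the functions $f^r(u^r)^\He f^s(u^s)/n$ with $r,s\le k$.
This gives the Gram condition $F^\He F/n\Peq\Sigma_{k+1}$ of the new stage, and in particular $\|\mathbf f^k\|=O_{\rm P}(\sqrt n)$.
Lemma~\ref{lem:weights}(ii) gives $Y^\He\mathbf f^k\approx b^k_*D^\He\mathbf g^{k-1}$.
Now append $e_k$ to $E$ and $x_k$ to $X$.
Since $EE^\He\mathbf f^k=\mathbf f^k$ and $DD^\He\mathbf g^{k-1}=\mathbf g^{k-1}$, Lemma~\ref{lem:coord} yields
\[
A\mathbf f^k\approx XE^\He\mathbf f^k+DY^\He\mathbf f^k\approx XE^\He\mathbf f^k+b_*^k\,\mathbf g^{k-1}.
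\]
For $k=0$ the last term is absent.
For $k\ge1$, consistency and $\|\mathbf g^{k-1}\|^2/n\Peq\tau^{k,k}$ give $b^k_*\mathbf g^{k-1}\approx b^k\mathbf g^{k-1}$.
Thus $v^k\approx XE^\He\mathbf f^k$ by~\eqref{eq:v}.
The earlier columns of $XE^\He F$ are unchanged, since $e_k$ is orthogonal to $\mathbf f^0,\dots,\mathbf f^{k-1}$.

\emph{From $(k+1,k)$ to $(k+1,k+1)$.}
In the same way, Lemma~\ref{lem:weights} gives the new Gram condition $G^\He G/n\Peq T_{k+1}$, as well as $X^\He\mathbf g^k\approx c_*^kE^\He\mathbf f^k$.
After appending $d_k$ and $y_k$, we obtain
\[
A^\He\mathbf g^k\approx YD^\He\mathbf g^k+EX^\He\mathbf g^k\approx YD^\He\mathbf g^k+c_*^k\,\mathbf f^k.
\]
Consistency of $c^k$ and~\eqref{eq:u} give $u^{k+1}\approx YD^\He\mathbf g^k$.
This completes the induction and proves~\eqref{eq:main}.

\emph{Converse.}
Assume~\eqref{eq:main}, and suppose that the first inconsistent coefficient is $c^k$.
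Replacing it by $c^k_*$ adds $(c^k-c^k_*)\mathbf f^k$ to $u^{k+1}$.
By the induction above, the modified iterates also obey SE up to this stage.
Apply SE to $f^k(u^k)^\He u^{k+1}/n$ for both sequences and subtract.
We get $(c^k-c_*^k)\|\mathbf f^k\|^2/n\Peq0$, so $c^k$ is consistent, a contradiction.
If the first inconsistent coefficient is $b^k$, use $g^{k-1}(v^{k-1})^\He v^k/n$ instead.
\end{IEEEproof}

\section{Empirical Onsager Coefficients}

The nominal coefficients are consistent by definition.
We now turn to the empirical coefficients~\eqref{eq:emp}.
In~\cite[Corollary~2]{BMN} and the discussion after it, their consistency is obtained by assuming that the normalized divergences are pseudo-Lipschitz.
That assumption excludes thresholding denoisers such as the sparse group LASSO operator of~\cite{KMCP}, whose divergence has jumps.
The Gaussian coordinates allow us to dispense with it.

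For a random vector $\zeta$, write $\Var\zeta=\Eb\|\zeta-\Eb\zeta\|^2$.
Call $g^k$ \emph{asymptotically constant} if $\Var g^k(Z_\sigma^k)=o(n)$, and likewise for $f^k$ with input $Z_\tau^k$.
Such a denoiser essentially ignores its input.

\begin{theorem}[State Evolution with Empirical Coefficients]\label{thm:emp}
Let Assumption~\ref{ass:reg} hold, and use the coefficients~\eqref{eq:emp}.
Then~\eqref{eq:main} holds if none of $g^0,f^1,g^1,\dots,f^{t-1},g^{t-1}$ is asymptotically constant.
More generally, it holds if each of these denoisers satisfies at least one of the following conditions.
\begin{enumerate}
\item[(a)] Its input covariance ($\Sigma_{k+1}$ for $g^k$, and $T_k$ for $f^k$) is nonsingular.
\item[(b)] Its input variance ($\sigma^{k,k}$ for $g^k$, and $\tau^{k,k}$ for $f^k$) is zero.
\item[(c)] Its divergence, divided by $n$, is pseudo-Lipschitz.
\end{enumerate}
\end{theorem}

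The proof uses the second-order Stein formula of Bellec and Zhang~\cite[Theorem~2.1]{BZ}.
For $z\sim\mathcal N(0,I_d)$ and Lipschitz $\phi:\Rb^d\to\Rb^d$, it states that
\[
\Eb\big[(z^{\mathsf T}\phi(z)-\operatorname{tr}\nabla\phi(z))^2\big]=\Eb\|\phi(z)\|^2+\Eb\operatorname{tr}\big[(\nabla\phi(z))^2\big].
\]
Let $\xi\in\Cb^m$ be standard and let $h:\Cb^m\to\Cb^m$ be $L$-Lipschitz.
Identify $\sqrt2\,\xi$ with $z\in\Rb^{2m}$, apply the formula to $h$ and to $-\mathrm ih$, and average the two results.
This gives
\begin{equation}\label{eq:stein2}
\Eb\big|\xi^\He h(\xi)-\dv h(\xi)\big|^2\le\Eb\|h(\xi)\|^2+mL^2.
\end{equation}

\begin{IEEEproof}
By Theorem~\ref{thm:main}, it suffices to show that each coefficient is consistent when all earlier ones are.
We treat $c^k$; the proof for $b^k$ exchanges the roles of $A$ and $A^\He$.
The induction in Theorem~\ref{thm:main} has then reached stage $(k+1,k)$, so Lemma~\ref{lem:weights} applies there.
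Case (b) is trivial, and case (c) follows from Lemma~\ref{lem:weights}(i).

\emph{Case (a).}
Put $\xi=\sqrt n\,x_k$ and $\lambda=e_k^\He\mathbf f^k/\sqrt n\ge0$.
The number $\lambda$ is a diagonal entry of the triangular matrix $E^\He F/\sqrt n$, so it lies between the extreme singular values of that matrix.
Because $\Sigma_{k+1}$ is nonsingular, $\lambda$ is bounded away from $0$ and $\infty$ with probability tending to one.

Let $\cF$ be the $\sigma$-field of stage $(k,k)$ in the proof of Lemma~\ref{lem:coord}.
By~\eqref{eq:exact},
\[
v^k=w+\lambda(I-DD^\He)\xi,
\]
where $w$, $\lambda$, and $D$ are $\cF$-measurable, and $\xi$ is standard and independent of $\cF$.
Also, $\|w\|\le\|v^k\|+\lambda\|\xi\|=O_{\rm P}(\sqrt n)$.
Define $h(z)=g^k(w+\lambda(I-DD^\He)z)$, so that $h(\xi)=\mathbf g^k$.
We claim that
\begin{equation}\label{eq:chain}
\lambda c_*^k\ \Peq\ \tfrac1n\xi^\He h(\xi)\ \Peq\ \tfrac1n\dv h(\xi)\ \Peq\ \lambda c^k .
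\end{equation}
The first relation is the last coordinate of Lemma~\ref{lem:weights}(ii).
For the second, let $L$ be the Lipschitz constant of $g^k$ and apply~\eqref{eq:stein2} conditionally on $\cF$.
Its right side is at most $2\|g^k(w)\|^2+3n\lambda^2L^2=O_{\rm P}(n)$, and the conditional Chebyshev inequality gives the relation.

For the third, compare the difference quotients of $h$ at $\xi$ along the real or imaginary part of coordinate $\iota$ with $\lambda$ times those of $g^k$ at $v^k$.
After rescaling the step by $\lambda$, they differ by at most $\lambda L\|D_{\iota,:}\|$, where $D_{\iota,:}$ is row $\iota$ of $D$.
Since $\|D\|^2=k$,
\[
\big|\dv h(\xi)-\lambda\dv g^k(v^k)\big|\le2\lambda L\sum_\iota\|D_{\iota,:}\|\le2\lambda L\sqrt{nk}.
\]
This proves~\eqref{eq:chain}, and dividing by $\lambda$ gives $c^k\Peq c_*^k$.

\emph{Condition (a) holds throughout if no denoiser is asymptotically constant.}
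First, $\sigma^{0,0}>0$, since otherwise $g^0$ would be asymptotically constant.
Suppose that $\Sigma_{k+1}$ and $T_k$ are nonsingular.
Given $Z_\sigma^0,\dots,Z_\sigma^{k-1}$, the vector $Z_\sigma^k$ then has covariance $\theta\sigma^{k,k}I_n$, with $\theta>0$ independent of $n$.
Taking this conditional expectation multiplies the variance of the degree-$j$ Hermite component of $g^k(Z_\sigma^k)$ by $(1-\theta)^j$; see~\cite{BGL}.
Hence no function of $Z_\sigma^0,\dots,Z_\sigma^{k-1}$ approximates $g^k(Z_\sigma^k)$ with mean squared error below $\theta\Var g^k(Z_\sigma^k)$.
For $a=(a_0,\dots,a_k)$ with $a_k\ne0$, it follows that
\[
a^\He T_{k+1}a=\lim_{n\to\infty}\tfrac1n\Eb\Big\|\sum_{j\le k}a_jg^j(Z_\sigma^j)\Big\|^2
\ge\theta|a_k|^2\limsup_{n\to\infty}\tfrac1n\Var g^k(Z_\sigma^k)>0.
\]
Nonzero vectors with $a_k=0$ are covered by $T_k$, so $T_{k+1}$ is nonsingular.
The same argument with $f^{k+1}$ passes from $T_{k+1}$ and $\Sigma_{k+1}$ to $\Sigma_{k+2}$.
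\end{IEEEproof}

The hypothesis on the denoisers in Theorem~\ref{thm:emp} cannot simply be deleted.

\begin{proposition}[Failure in a Degenerate Case]\label{prop:counter}
There are infinitely differentiable denoisers satisfying Assumption~\ref{ass:reg} and~\cite[Assumption~8]{KMCP} for which the iteration with coefficients~\eqref{eq:emp} violates~\eqref{eq:main} at $t=2$.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:counter}.
\end{IEEEproof}

\section{Conclusion}

This article derived state evolution for complex non-separable AMP from two observations.
Along orthonormal query directions, the sensing matrix is described by independent Gaussian vectors.
Combinations of these vectors behave as though their weights were deterministic, because the weights are asymptotically fixed up to a unitary matrix of bounded size.
Stein's lemma then identifies the term that the Onsager correction removes.
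Consistency of the correction is necessary and sufficient for state evolution, and the empirical Wirtinger coefficients can be inconsistent only when some denoiser is asymptotically constant.

\appendices

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

A function can be uniformly tiny and still have a large derivative.
We use such derivatives to pass information about $v^0$ through $c^0$ and $b^1$.
This steers $v^1$ to a point where the divergence of $g^1$ is atypical.

\emph{Step 1: Ingredients.}
Take $N=n\ge2$, $u^0=0$, and $f^0\equiv\mathbf 1$, the all-ones vector.
Then $v^0=A\mathbf 1$ is standard.
Fix a smooth $2\pi$-periodic function $\psi:\Rb\to\Rb$ with $|\psi'|\le1$, and with $\psi'=1$ on one third of each period.
Fix a smooth Lipschitz function $\chi:\Rb\to[-2,2]$ with $\chi(x)=-x$ on $[-1,1]$.

By Kronecker's theorem~\cite[Chapter~XXIII]{HW}, a ray whose direction has rationally independent entries is dense in the torus $\mathbb T=(\Rb/2\pi\mathbb Z)^n$.
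Hence there is a nonzero $a\in\Rb^n$ such that the segment $\{sa:0\le s\le1\}$ passes within $1/2$ of every point of $\mathbb T$ in the maximum distance.
Partition $\mathbb T$ into cubes of side at most $1/2$, and pick one such value of $s$ for the center of each cube.
Shrink the cubes slightly and interpolate these values smoothly.
We obtain a smooth function $s:\mathbb T\to[0,1]$ and a set $\mathcal G\subset\mathbb T$ of normalized volume at least $5/6$ such that
\begin{equation}\label{eq:cos}
\cos\big(\vartheta_\iota-s(\vartheta)a_\iota\big)\ge\tfrac12\qquad\text{for all }\vartheta\in\mathcal G\text{ and all }\iota.
\end{equation}

\emph{Step 2: Denoisers.}
Let $\mathbf e=(1,0,\dots,0)^{\mathsf T}$.
For a large parameter $K$, define
\begin{align*}
g^0(v)&=4n^2K^{-1}a+K^{-2}s(K\Re v)\,\psi(K^2\Re v_1)\,\mathbf e,\\
f^1(u)&=\mathbf 1+K^{-2}\chi(\Re u_1)\,\psi(K^2\Re u_1)\,\mathbf e,\\
g^1(v)&=K^{-1}\sin(K\Re v)\quad\text{(entrywise)},
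\end{align*}
and let all later denoisers vanish.
If $K$ is large enough in terms of $n$, these three maps are $3$-Lipschitz and lie uniformly within distance $1$ of the constants $0$, $\mathbf 1$, and $0$, respectively.
All the moment limits in Assumption~\ref{ass:reg} and in~\cite[Assumption~8]{KMCP} then exist, and $\tau^{2,2}=0$.
Thus~\eqref{eq:main} would imply $\|u^2\|/\sqrt n\Peq0$.

\emph{Step 3: A likely event.}
In Steps 3 and 4, $n$ is fixed and limits refer to $K\to\infty$.
Let $\vartheta=K\Re v^0$ modulo $2\pi$, and let $\mathcal E$ be the event that
\[
\vartheta\in\mathcal G,\qquad\psi'(K^2\Re v^0_1)=1,\qquad\psi'(K^2\Re u^1_1)=1.
\]
As its variance grows, a real Gaussian variable modulo $2\pi$ tends to the uniform law in total variation, uniformly in its mean.
The first two conditions therefore hold together with probability at least $\frac56+\frac13-1-o(1)=\frac16-o(1)$.
Given $v^0$, the first column $A_{:,1}$ of $A$ is Gaussian with covariance $(n-1)n^{-2}I_n$.
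Now $u^1_1=A_{:,1}^\He g^0(v^0)-c^0$, and $K\|g^0(v^0)\|\to4n^2\|a\|$ uniformly in $v^0$.
Consequently $K^2\Re u_1^1$ is conditionally Gaussian with variance of order $K^2$.
The third condition has conditional probability at least $\frac13-o(1)$, and $\Pr(\mathcal E)\ge\frac1{18}-o(1)$.

\emph{Step 4: The iterates.}
On $\mathcal E$, equations~\eqref{eq:v}--\eqref{eq:emp} give in turn, up to errors that vanish in probability,
\[
c^0=\frac{s(\vartheta)}{2n},\qquad u^1=-c^0\mathbf 1,\qquad b^1=\frac{s(\vartheta)}{4n^2},\qquad
K\Re v^1=K\Re v^0-s(\vartheta)a,\qquad u^2=-c^1\mathbf 1 .
\]
By~\eqref{eq:cos}, on the same event,
\[
c^1=\frac1{2n}\sum_\iota\cos(K\Re v^1_\iota)\ge\frac14-o_{\rm P}(1).
\]
For each $n$ we may therefore choose $K=K(n)$ so large that Step 2 applies and $\Pr(\|u^2\|/\sqrt n\ge1/5)\ge1/20$.
This contradicts~\eqref{eq:main}.
\hfill$\blacksquare$

\end{document}
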